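# Optimal deviations of robust bandit policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy is robust if its regret after $n$ rounds is at most $C\log n$ with probability $1-O(1/n)$. Salomon and Audibert (2011) showed that robust anytime policies require prior information, such as the value $\mu^*$ of the best mean. They left open whether an agent who knows $\mu^*$ gains significantly by also knowing the horizon. We prove that for $K$ Bernoulli arms, and for guarantees that do not depend on the labels of the arms, the largest gain in $C$ is a factor of order exactly $\sqrt{\log K}$. The proof rests on a necessary and sufficient condition, with no loss in the constants, for a family of constants $C$ to be attainable by one anytime policy. The condition holds for general classes of environments. We also compute the exact constant of the Chernoff version of Salomon and Audibert's policy GCL\*. It is a Lai–Robbins sum with Rényi divergences, and no anytime policy can lower it in one environment without raising it in another.

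## 1. Introduction

In a stochastic bandit problem, an agent repeatedly draws one of $K$ arms whose reward distributions are unknown. Its regret measures what it loses by not always drawing the best arm. An agent who plays only once needs the regret to be small with high probability, and not merely on average. Often it also needs this without knowing when the game will stop.

Audibert, Munos and Szepesvári (2009) gave a policy that uses the horizon $n$ and has regret $O(\log n)$ with probability $1-1/n$. Salomon and Audibert (2011) showed that no anytime policy has this property on the class of all bounded rewards. They also gave restricted classes on which robust anytime policies exist. In particular, their policy GCL\* is robust when $\mu^*$ is known. Their bounds determine the order $\log n$ but not its constant. At the end of their experiments (their Section 6.3), they leave open whether knowing both $\mu^*$ and $n$ is significantly better than knowing $\mu^*$ alone.

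Regret tails have since been studied closely. Fan and Glynn (2021) and Panda and Agrawal (2026) find the polynomial tails of policies that are optimal in expectation. Simchi-Levi, Zheng and Zhu (2023) find the order of the best tail for a given expected regret, with and without the horizon. Gupta, Sethi and Agrawal (2026) obtain an exact exponent for two Gaussian arms. The lower bounds in these works let the arms vary freely, so they do not apply to the classes that admit robust anytime policies. For such classes, the literature mainly bounds the expected regret, which can be finite (Bubeck, Perchet and Rigollet, 2013; Lattimore and Munos, 2014; Garivier, Ménard and Stoltz, 2019). To our knowledge, their optimal deviations have not been determined.

We prove three results.

1. We characterize the constants that an anytime policy can attain simultaneously in all environments. The condition is necessary for every class (Theorem 3.1). It is sufficient under a regularity assumption that covers all classes of nondegenerate Bernoulli arms (Theorem 4.1).
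2. For Bernoulli arms with known $\mu^*$, we find the exact constant of the Chernoff version of GCL\*, and show that no anytime policy improves on it uniformly (Theorem 4.2).
3. In the same setting, the horizon is worth a factor $\Theta(\sqrt{\log K})$ (Theorem 5.1). For two arms it is worth nothing (Proposition 5.2).

Several ideas come from fixed-budget best arm identification. Our condition (A) is an analogue for regret of the oracle bound of Komiyama, Tsuchiya and Honda (2022), who left its attainability in their problem open. Wang, Ariu and Proutiere (2024) prove a result of the same type as Theorem 4.2(ii) for uniform sampling of two arms. Lower bounds that permute the arms, and examples with gaps on $\log K$ scales, appear in Audibert, Bubeck and Munos (2010) and Carpentier and Locatelli (2016).

Section 2 gives the definitions, Section 3 the lower bound, and Section 4 the matching policies. Section 5 treats horizon policies. The proofs are in Section 6.

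## 2. Problem setup and definitions

An environment is a tuple $\theta=(\nu_1^\theta,\dots,\nu_K^\theta)$ of distributions on $[0,1]$, with $K\ge2$. The agent knows a set $\Theta$ containing $\theta$. Each $\theta\in\Theta$ has a unique best arm $k^*(\theta)$. We write $\mu_k^\theta$ for the means and $\Delta_k^\theta=\max_\ell\mu_\ell^\theta-\mu_k^\theta$ for the gaps, and drop $\theta$ when it is clear.

Successive draws of arm $k$ return $X_{k,1},X_{k,2},\dots$, with law $\nu_k^\theta$, and all these variables are independent. Let $\hat X_{k,s}$ be the average of the first $s$ of them. Let $T(n)=(T_1(n),\dots,T_K(n))$ count the draws up to round $n$. Policies may be randomized. A *horizon policy* may depend on $n$, and an *anytime policy* may not.

For $w\in\mathbb R_+^K$ and a tuple $Q=(Q_1,\dots,Q_K)$ of distributions, put
$$R_\theta(w)=\sum_k w_k\Delta_k^\theta,\qquad D_\theta(w)=\sum_k w_k\,\mathrm{KL}(Q_k,\nu_k^\theta).$$
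The tuple $Q$ will be clear from the context, and need not belong to $\Theta$. Throughout, regret means the pseudo-regret $R_n=R_\theta(T(n))$, and $R_\infty=\lim_n R_n$.

**Definition 1.** A *profile* is a function $r:\Theta\to(0,\infty)$. A policy *attains* $r$ if
$$\forall\theta\in\Theta,\ \forall C>r(\theta),\qquad \mathbb P_\theta(R_n>C\log n)=O(1/n).$$

The implied constant may depend on everything but $n$. A policy attains some profile exactly when it is $n$-w$\mathcal T$ in the terminology of Salomon and Audibert.

Let $p$ be a finitely supported probability on $\Theta$, and let $f_k^\theta$ be densities of the $\nu_k^\theta$ with respect to a common measure $m_k$. Define
$$J_k(p)=-\log\int\prod_\theta (f_k^\theta)^{p_\theta}\,dm_k\in[0,\infty].$$
The integral is the Hellinger transform of these laws, and does not depend on $m_k$. Consider two conditions on a profile $r$.

**(A)** For every finite $F\subset\Theta$, and every $Q$ such that $\mathrm{KL}(Q_k,\nu_k^\theta)<\infty$ for all $k$ and all $\theta\in F$, there is $w\in\mathbb R_+^K\setminus\{0\}$ with
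$$R_\theta(w)\le r(\theta)D_\theta(w)\quad\text{for all }\theta\in F.$$

**(B)** For every finitely supported probability $p$ on $\Theta$, there is an arm $k$ with
$$\sum_\theta p_\theta\,\frac{\Delta_k^\theta}{r(\theta)}\le J_k(p).$$

**Proposition 2.1.** *Conditions (A) and (B) are equivalent.*

## 3. Impossibility result

Suppose that the rewards look like samples from $Q$, and that the agent responds by drawing the arms in proportions $w$ for $t$ rounds. In environment $\theta$, this has probability about $e^{-tD_\theta(w)}$ and produces regret $tR_\theta(w)$. Condition (A) asks for a single response that is acceptable in all environments.

**Theorem 3.1.** *Let $\Theta$ be arbitrary. If an anytime policy attains $r$, then $r$ satisfies (A) and (B).*

The anytime property is used only once. It allows the regret at a fixed round to be controlled by the guarantees at all later rounds, which bounds an exponential moment. Hölder's inequality then gives (B).

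As a first application, take $Q=\theta'\in\Theta$ and $F=\{\theta,\theta'\}$ in (A). Since $D_{\theta'}=0$, the vector $w$ must be supported on $k=k^*(\theta')$. Hence (A) implies
$$\mathrm{KL}(\nu_k^{\theta'},\nu_k^\theta)\ge\Delta_k^\theta/r(\theta)\qquad\text{for }k=k^*(\theta'),\tag{1}$$
provided $\mathrm{KL}(\nu_\ell^{\theta'},\nu_\ell^\theta)<\infty$ for every $\ell$. If this arm has the same law in $\theta$ but is suboptimal there, no profile is attainable. This recovers the nonexistence of robust anytime policies for unrestricted rewards.

The finiteness assumption cannot be replaced by non-singularity, which is the hypothesis of Theorem 3.3 of Salomon and Audibert. Indeed, on $\{(\mathrm{Ber}(1/4),\delta_{1/2}),(\delta_1,\delta_{1/2})\}$, it is robust to draw arm 1 until it returns 0 and arm 2 afterwards.

## 4. Positive results

The argument behind (A) lets the agent see $Q$ before choosing $w$. A real agent faces empirical distributions that change over time. We show that this costs nothing in the constant.

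### 4.1. $\Theta$ is regular

**Definition 2.** The set $\Theta$ is *regular* if there are probability measures $m_1,\dots,m_K$ such that:

- each $\nu_k^\theta$ has a density $f_k^\theta$ with respect to $m_k$ whose logarithm is bounded;
- $\Theta$ is a countable union of sets that are totally bounded for the distance $\max_k\|\log f_k^\theta-\log f_k^{\theta'}\|_\infty$.

This covers every class in which each arm has a fixed finite support, every countable class with bounded likelihood ratios, and every class of positive Lipschitz densities on $[0,1]$. No continuity is required of $r$.

**Theorem 4.1.** *Let $\Theta$ be regular. A profile $r$ is attained by an anytime policy if and only if it satisfies (A). In that case, the policy of Figure 1 satisfies*
$$\mathbb E_\theta\, e^{\lambda R_\infty}<\infty\qquad\text{for all }\theta\in\Theta\text{ and }0<\lambda<1/r(\theta).$$

In particular, $\mathbb P_\theta(R_\infty>\beta C\log n)=O(n^{-\beta})$ for all $C>r(\theta)$ and all $\beta>0$.

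To define the policy, put $c_k^\theta=\Delta_k^\theta/r(\theta)$. Write $\Theta$ as an increasing union of totally bounded sets $\Theta^i$, on which $|\log f_k^\theta|\le i$ and $c_k^\theta\le i$. Choose finite sets $F^i\subset\Theta^i$ such that each $\theta\in\Theta^i$ has a *neighbour* $\bar\theta\in F^i$, meaning that
$$k^*(\bar\theta)=k^*(\theta),\qquad\|\log f_k^\theta-\log f_k^{\bar\theta}\|_\infty\le i^{-7},\qquad|c_k^\theta-c_k^{\bar\theta}|\le i^{-7}\quad\text{for all }k.$$
Finally, choose nondecreasing integers $i(s)\ge2$, tending to infinity, with $F^{i(s)}\neq\emptyset$ and
$$i(s^2)\le2\,i(s),\qquad i(s)+|F^{i(s)}|\le\log s\qquad\text{for large }s.\tag{2}$$
It suffices to increase $i(s)$ by one at sufficiently sparse times.

> The policy runs in stages $j=1,2,\dots$ Each stage uses only its own observations.
>
> **Exploration.** Set $W_\theta=1$ for $\theta\in F^{i(j)}$, and $\varepsilon=j^{-1/2}$. Repeat $j$ times:
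> - let $p_\theta$ be proportional to $W_\theta^\varepsilon$, and draw the first arm $k$ that satisfies the inequality in (B) for $p$;
> - on receiving $x$, multiply each $W_\theta$ by $f_k^\theta(x)e^{c_k^\theta}$.
>
> **Exploitation.** Let $k$ be the arm drawn most often during this exploration. Draw it repeatedly, receiving $Y_1,Y_2,\dots$ At each $t\ge t_j:=\lceil j/i(j)\rceil$, put $u=i(\max(j,t))$. Test whether some $\theta'\in F^u$ with best arm $k$ satisfies
> $$\frac1t\sum_{s=1}^t\log\frac{f_k^{\theta'}(Y_s)}{f_k^{\theta''}(Y_s)}\ge c_k^{\theta''}-\frac1u\qquad\text{for all }\theta''\in F^u.$$
> The stage ends at the first failure of this test.

*Figure 1: a policy that attains a prescribed profile.*

The exploration uses the exponential potential for Blackwell's (1956) approachability; see Cesa-Bianchi and Lugosi (2006). Its comparison of regret with information recalls information-directed sampling (Russo and Van Roy, 2018). We make no claim of computational efficiency.

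### 4.2. $\mu^*$ is known

Fix $\mu^*\in(0,1)$. Let $\Theta^*$ be the set of Bernoulli environments in which one arm has mean $\mu^*$ and the others have means in $(0,\mu^*)$. This set is regular. Write $\mathcal K(q,\mu)$ for the Bernoulli Kullback–Leibler divergence, and recall that
$$2(q-\mu)^2\le\mathcal K(q,\mu)\le\frac{(q-\mu)^2}{\mu(1-\mu)}.\tag{3}$$
Put $\kappa=1/(\mu^*(1-\mu^*))$ and $H(\theta)=\sum_{k\ne k^*}1/\Delta_k$.

The Chernoff version of GCL\*, proposed by Salomon and Audibert, draws each arm once. At each later round $t$, it draws an arm that minimizes $Z_{k,T_k(t-1)}$, where
$$Z_{k,s}=s\,\mathcal K\big(\min(\hat X_{k,s},\mu^*),\mu^*\big),\qquad Z_{k,0}=0.$$

For $0<\mu<\mu^*$ and $\rho\in[0,1]$, define
$$\Psi(\mu,\rho)=\min_{q\in[0,1]}\big\{\mathcal K(q,\mu)+\rho\,\mathcal K(q,\mu^*)\big\}.$$
The minimizer is given by
$$(1+\rho)\operatorname{logit}q=\operatorname{logit}\mu+\rho\operatorname{logit}\mu^*.\tag{4}$$
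The function $\Psi(\mu,\cdot)$ is continuous, strictly increasing, and zero at 0. Each $\theta\in\Theta^*$ therefore determines unique positive weights $(\rho_k)_{k\ne k^*}$ and a unique number $r^*(\theta)$ such that
$$\sum_{k\ne k^*}\rho_k=1,\qquad\Psi(\mu_k,\rho_k)=\frac{\Delta_k}{r^*(\theta)}\quad\text{for all }k\ne k^*.\tag{5}$$

**Theorem 4.2.**

*(i) The Chernoff version of GCL\* attains $r^*$ on $\Theta^*$.*

*(ii) Every $\theta\in\Theta^*$ belongs to a set $F\subset\Theta^*$ of $K$ environments with the following property. If an anytime policy attains $r$, and $r\le r^*$ on $F$, then $r=r^*$ on $F$.*

Thus $r^*$ is the exact constant of this policy, and any improvement at $\theta$ is paid for in one of $K-1$ other environments.

To interpret $r^*$, let
$$\mathcal K_\alpha(\mu,\mu')=\frac1{\alpha-1}\log\big(\mu^\alpha\mu'^{\,1-\alpha}+(1-\mu)^\alpha(1-\mu')^{1-\alpha}\big)$$
be the Rényi divergence. Substituting (4) gives $\Psi(\mu,\rho)=\rho\,\mathcal K_{1/(1+\rho)}(\mu,\mu^*)$. Hence
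$$r^*(\theta)=\sum_{k\ne k^*}\frac{\Delta_k}{\mathcal K_{1/(1+\rho_k)}(\mu_k,\mu^*)}.$$
This is the formula of Lai and Robbins (1985), with Rényi divergences whose orders are coupled across the arms. Since $\Delta_k^2\le\mathcal K_{1/2}\le\mathcal K_\alpha\le\mathcal K$ for $\alpha\in[1/2,1)$, we have $H/\kappa\le r^*\le H$.

The proof of Salomon and Audibert for GCL\* gives the profile $4H$. For the means $(0.6,0.5)$ used in their experiments, $4H=40$, whereas $r^*\approx9.85$. The Lai–Robbins constant is about $4.90$.

A large improvement in one environment forces a large loss elsewhere. Lattimore (2015) found a trade-off of a similar form for worst-case expected regret.

**Proposition 4.3.** *Let an anytime policy attain $r$ on $\Theta^*$, and let $\theta\in\Theta^*$. If $r\le AH$ in all environments whose best arm is not $k^*(\theta)$, then $r(\theta)\ge H(\theta)/(2\kappa^2A)$.*

## 5. Horizon policies

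A horizon policy knows the confidence level $1/n$. It can therefore test one hypothesis to completion before turning to the next.

For example, it can keep drawing arm 1 until the mean $\mu^*$ is rejected, and then try the other arms in turn. This attains $4H$, and has zero regret with probability $1-O(1/n)$ when arm 1 is best (see Section 6.7). By Proposition 4.3, no anytime policy comes within a finite factor of these guarantees. That gain comes only from favouring one label. We therefore consider *symmetric* profiles, meaning profiles invariant under permutations of the arms.

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $\mu^*$, such that the following hold on $\Theta^*$ for every $K\ge2$.*

*(i) If a horizon policy attains a symmetric profile $r$, then an anytime policy attains $C\sqrt{\log K}\;r$.*

*(ii) Some horizon policy attains a symmetric profile $r$ such that no anytime policy attains $c\sqrt{\log K}\;r$.*

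The square root arises as follows. When the gaps are spread over $\log K$ scales, a policy designed for these gaps, in unknown order, beats GCL\* by a factor of order $\log K$. A horizon policy can try this design first and lose only a constant factor if the gaps are different. An anytime policy is subject to Proposition 4.3, so the product of its losses in the two situations is at least of order $\log K$. Part (i), proved by checking condition (A), shows that no other use of the horizon does better.

When the suboptimal arms are identical, there is no gain even in the constant.

**Proposition 5.2.** *If a horizon policy attains a symmetric profile $r$ on $\Theta^*$, then $r(\theta)\ge r^*(\theta)$ whenever all suboptimal arms of $\theta$ have the same mean. In particular, $r\ge r^*$ everywhere when $K=2$.*

## 6. Proofs

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\mu^*$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A tuple of Bernoulli laws is identified with its vector of means.

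### 6.1. Proof of Proposition 2.1

Jensen's inequality gives
$$\sum_\theta p_\theta\,\mathrm{KL}(Q_k,\nu_k^\theta)\ge J_k(p).\tag{6}$$
If $J_k(p)<\infty$, equality holds for the law $Q_k$ with density proportional to $\prod_\theta(f_k^\theta)^{p_\theta}$.

Assume (A), and fix $p$. If some $J_k(p)$ is infinite, that arm satisfies (B). Otherwise apply (A) to the support of $p$ and to the tuple $Q$ that gives equality in (6). Averaging under $p$ yields
$$\sum_kw_k\Big(J_k(p)-\sum_\theta p_\theta\Delta_k^\theta/r(\theta)\Big)\ge0,$$
so some arm satisfies (B).

Assume (B), and fix $F$ and $Q$. Consider the finite matrix with entries $\mathrm{KL}(Q_k,\nu_k^\theta)-\Delta_k^\theta/r(\theta)$. By (B) and (6), against every mixture of environments some arm has a nonnegative payoff. By the minimax theorem, some mixture $w$ of arms has a nonnegative payoff against every $\theta\in F$. This is (A). ∎

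### 6.2. Proof of Theorem 3.1

Suppose that (B) fails for $p$. Then there are $\eta>0$ and numbers $0<\lambda_\theta<1/r(\theta)$ such that
$$\sum_\theta p_\theta\lambda_\theta\Delta_k^\theta-J_k(p)\ge\eta\qquad\text{for every }k.$$

Fix $\theta$ in the support of $p$. The policy is anytime and the regret is nondecreasing. So there is $A$ such that, for all integers $n\ge t\ge1$,
$$\mathbb P_\theta(e^{\lambda_\theta R_t}>n)\le\mathbb P_\theta(\lambda_\theta R_n>\log n)\le A/n.$$
Since $R_t\le t$, summing over $n$ gives $\mathbb E_\theta e^{\lambda_\theta R_t}\le t+A(1+\lambda_\theta t)=O(t)$.

Now run the policy in the environment $m$ with arms $m_k=\sum_\theta p_\theta\nu_k^\theta$. Let $I_s$ and $Y_s$ be the arm and reward at round $s$, and set
$$W_\theta=\prod_{s\le t}f_{I_s}^\theta(Y_s)\,e^{\lambda_\theta\Delta_{I_s}^\theta}.$$
By a change of measure, $\mathbb E_mW_\theta=\mathbb E_\theta e^{\lambda_\theta R_t}$. At each round, $\prod_\theta W_\theta^{p_\theta}$ is multiplied by a factor whose conditional mean is at least $e^\eta$. Hölder's inequality gives
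$$e^{\eta t}\le\mathbb E_m\prod_\theta W_\theta^{p_\theta}\le\prod_\theta(\mathbb E_mW_\theta)^{p_\theta}=O(t),$$
which is impossible for large $t$. ∎

### 6.3. Proof of Theorem 4.1

Necessity is Theorem 3.1. Assume (A), and fix $\theta$ and $0<\lambda<1/r(\theta)$. Put
$$\eta=(1/r(\theta)-\lambda)\min_{k\ne k^*}\Delta_k>0.$$
We study stage $j$ given that it starts, and write $i=i(j)$.

**Exploration.** Let $V=\big(\sum_{\theta'\in F^i}W_{\theta'}^\varepsilon\big)^{1/\varepsilon}$. When arm $k$ returns $x$, the quantity $V$ is multiplied by $\big(\sum_{\theta'}p_{\theta'}e^{\varepsilon z_{\theta'}}\big)^{1/\varepsilon}$, where
$$z_{\theta'}=\log f_k^{\theta'}(x)+c_k^{\theta'}\in[-2i,2i].$$
By Hoeffding's lemma, this factor is at most $\exp\big(\sum_{\theta'}p_{\theta'}z_{\theta'}+2\varepsilon i^2\big)$. By the choice of $k$, its integral against $m_k$ is at most $e^{2\varepsilon i^2}$. So at the end of an exploration run in the environment $m=(m_1,\dots,m_K)$,
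$$\mathbb E_mV\le|F^i|^{\sqrt j}\,e^{2i^2\sqrt j}.$$

For large $j$ we have $\theta\in\Theta^i$. Define $W_\theta$ by the same product as for the elements of $F^i$. Then $W_\theta\le e^{2j/i^7}W_{\bar\theta}\le e^{2j/i^7}V$. If $U_j$ is the regret of the exploration, (2) gives, for large $j$,
$$\mathbb E_\theta\,e^{U_j/r(\theta)}=\mathbb E_mW_\theta\le e^{3j/i^7}.\tag{7}$$

**Exploitation of the best arm.** Let $k=k^*(\theta)$, and let $j$ be large. In the test at time $t$, take for $\theta'$ the neighbour of $\theta$ in $F^u$. For each $\theta''\in F^u$, the summands lie in $[-2u,2u]$. By (1), their mean is at least
$$\mathrm{KL}(\nu_k^\theta,\nu_k^{\theta''})-u^{-7}\ge c_k^{\theta''}-\frac1{2u}.$$
By Hoeffding's inequality, the test fails with probability at most $|F^u|e^{-t/(32u^4)}$.

For $t_j\le t\le j^2$, (2) bounds this by $2(\log j)e^{-j/(512i^5)}$. For $t>j^2$, it bounds it by $(\log t)e^{-t/(32\log^4t)}$. Summing over $t$, and using $i\to\infty$ and $i\le\log j$, we obtain for large $j$
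$$\mathbb P_\theta(\text{the exploitation of }k^*\text{ ends})\le e^{-j/i^6}.\tag{8}$$

**Exploitation of another arm.** Let $k\ne k^*(\theta)$, and let $\tau$ be the length of its exploitation. Suppose that $\theta\in\Theta^u$ and that the test at time $t$ succeeds. Taking for $\theta''$ the neighbour of $\theta$, we see that some $\theta'\in F^u$ satisfies
$$\prod_{s\le t}\frac{f_k^{\theta'}(Y_s)}{f_k^\theta(Y_s)}\ge e^{t(c_k^\theta-3/u)}.$$
Each such product has mean 1. Hence $\mathbb P_\theta(\tau>t)\le|F^u|e^{-t(c_k^\theta-3/u)}$ for $t\ge t_j$.

For large $t\ge t_j$ we have $u\ge i(t)$ and $j\le t^2$, so $|F^u|\le2\log t$. There is therefore $t_0$, independent of $j$, such that
$$e^{\lambda\Delta_kt}\,\mathbb P_\theta(\tau>t)\le e^{-\eta t/2}\qquad\text{for }t\ge\max(t_0,t_j).$$
It follows that $\tau$ is almost surely finite and that, for some $M$ independent of $j$,
$$\mathbb E_\theta\,e^{\lambda\Delta_k\tau}\le Me^{\lambda t_j}.\tag{9}$$

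**Conclusion.** Let $S_j$ be the regret of stage $j$, and put
$$a_j=\mathbb E_\theta\big[e^{\lambda S_j}\mathbf 1\{\text{stage }j\text{ ends}\}\big].$$
Each $a_j$ is finite by (9). If the exploited arm is suboptimal, it was drawn at least $j/K$ times during the exploration. In that case $e^{\lambda U_j}\le e^{U_j/r(\theta)}e^{-\eta j/K}$. The exploitation uses fresh rewards, so (7), (8) and (9) give, for large $j$,
$$a_j\le e^{3j/i^7}\Big(e^{-j/i^6}+Me^{\lambda t_j-\eta j/K}\Big)\longrightarrow0.$$

Stage $j$ ends with probability at most $a_j$, so almost surely some stage never ends. Such a stage exploits the best arm, and its regret is at most its index $j$. Since different stages use independent rewards,
$$\mathbb E_\theta\,e^{\lambda R_\infty}\le\sum_{j\ge1}e^{\lambda j}\prod_{l<j}a_l<\infty.$$
By Markov's inequality, the policy attains $r$. ∎

### 6.4. Proof of Theorem 4.2

**(i)** Let $Y=\max_{s\le n}Z_{k^*,s}$. We use the deviation inequality of Garivier and Cappé (2011, Theorem 10), with sampling stopped at the first crossing of the level $y$. For $n\ge2$ and $y>0$, it gives
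$$\mathbb P_\theta(Y>y)\le e\lceil y\log n\rceil e^{-y}.\tag{10}$$

Let $k\neq k^*$. Each of the $s+1$ possible values $q$ of $\hat X_{k,s}$ has probability at most $e^{-s\mathcal K(q,\mu_k)}$. Moreover,
$$\mathcal K(q,\mu_k)+\rho_k\mathcal K(\min(q,\mu^*),\mu^*)\ge\Psi(\mu_k,\rho_k).$$
For $q\le\mu^*$ this holds by definition, and for $q>\mu^*$ it follows from the case $q=\mu^*$. By (5),
$$\mathbb P_\theta(Z_{k,s}\le y)\le e^{\rho_ky}\,\mathbb E_\theta e^{-\rho_kZ_{k,s}}\le(s+1)\,e^{\rho_ky-s\Delta_k/r^*}.\tag{11}$$

Let $n\ge K$. Looking at the last draw of arm $k$ shows that $Z_{k,T_k(n)-1}\le Y$. By (10), the event $Y>\lceil2\log n\rceil$ has probability $O(1/n)$. For each integer $1\le y\le\lceil2\log n\rceil$, the event $\max(1,\lceil Y\rceil)=y$ has probability $O(\log^2n)\,e^{-y}$.

Take a union bound over $y$ and over the values $s_k$ of $T_k(n)-1$, and use the independence of the reward sequences. Since $\sum_k\rho_k=1$, the factors $e^{\rho_ky}$ from (11) cancel $e^{-y}$. This leaves
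$$\mathbb P_\theta(R_n>C\log n)\le O(1/n)+O(\log^3n)\sum_s\prod_{k\ne k^*}(s_k+1)e^{-s_k\Delta_k/r^*},$$
where $s$ ranges over the nonnegative integer vectors with $\sum_k(s_k+1)\Delta_k>C\log n$. For $r^*<C'<C$, this sum is $O(n^{-C/C'})$. Part (i) follows.

**(ii)** Assume $k^*(\theta)=1$. Put $\theta^1=\theta$, and call its weights $\rho^1_k$. For $k\ne1$, let $q_k\in(0,\mu^*)$ be the minimizer in $\Psi(\mu_k,\rho_k^1)$. Choose any $q_1\in(0,\mu^*)$. For each $i\ne1$, we construct an environment $\theta^i$ with best arm $i$ and the same minimizers.

For $\rho\in[0,1]$, define $M_k(\rho)\in(0,q_k]$ by
$$\operatorname{logit}M_k(\rho)=(1+\rho)\operatorname{logit}q_k-\rho\operatorname{logit}\mu^*.$$
By (4), $q_k$ is the minimizer in $\Psi(M_k(\rho),\rho)$. The function
$$g_k(\rho)=\frac{\Psi(M_k(\rho),\rho)}{\mu^*-M_k(\rho)}$$
is continuous and nonnegative, and vanishes only at 0.

On the simplex of weights $(\rho_k)_{k\ne i}$, consider the closed sets $S_k=\{g_k(\rho_k)=\max_{\ell\ne i}g_\ell(\rho_\ell)\}$. Every point lies in some $S_k$ with $\rho_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point $\rho^i$. There all the $g_k(\rho_k^i)$ are equal, so all the $\rho_k^i$ are positive. Let $\theta^i$ have best arm $i$ and other means $M_k(\rho_k^i)$. Its weights in (5) are then $\rho^i$.

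Let $F=\{\theta^1,\dots,\theta^K\}$ and $Q=q$. For $w\in\mathbb R_+^K$, put $y_k=w_k\mathcal K(q_k,\mu^*)$. By (5), for every $i$,
$$D_{\theta^i}(w)-\frac{R_{\theta^i}(w)}{r^*(\theta^i)}=y_i-\sum_{k\ne i}\rho_k^iy_k.\tag{12}$$

Suppose that an anytime policy attains $r$, with $r\le r^*$ on $F$. Take the vector $w\ne0$ given by (A). Then (12) is nonnegative for every $i$. Choosing $i$ that minimizes $y_i$ shows that all the $y_k$ are equal, and hence positive. So (12) vanishes, and for every $i$,
$$0<r^*(\theta^i)D_{\theta^i}(w)=R_{\theta^i}(w)\le r(\theta^i)D_{\theta^i}(w).$$
Therefore $r\ge r^*$ on $F$. ∎

### 6.5. Proof of Proposition 4.3

Assume $k^*(\theta)=1$. Put $d_1=1/H(\theta)$ and $d_k=\Delta_k$ for $k\ne1$, and let $q_k=\mu^*-d_k\in(0,\mu^*)$. Obtain $\theta^i$ from $q$ by raising coordinate $i$ to $\mu^*$. Then $\theta^1=\theta$ and $H(\theta^i)\le2H(\theta)$.

Apply (A) to $q$ and these $K$ environments, and put $y_k=w_kd_k^2$. By (3),
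$$\sum_{k\ne i}y_k/d_k\le\kappa\,r(\theta^i)\,y_i\qquad\text{for every }i.$$
Since $w\ne0$, the case $i=1$ forces $y_1>0$. For $i\ne1$, keeping only the term $k=1$ gives $y_i\ge y_1/(2\kappa A)$. Substituting in the case $i=1$ gives $H(\theta)/(2\kappa A)\le\kappa\,r(\theta)$. ∎

### 6.6. Two lemmas on horizon policies

For horizon policies, the single vector of (A) is replaced by an increasing chain of vectors.

**Lemma 6.1.** *Let a horizon policy attain $r$ on $\Theta^*$. Let $F\subset\Theta^*$ be finite, and let $Q=q\in[0,\mu^*)^K$. There are vectors $w^\theta\in\mathbb R_+^K$, $\theta\in F$, totally ordered coordinatewise, such that*
$$D_\theta(w^\theta)=1,\qquad R_\theta(w^\theta)\le r(\theta).$$
*In particular, the largest of them, $v$, satisfies $D_\theta(v)\ge1$ for every $\theta\in F$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$, and run the policy with a large horizon $n$. Put $L=\log n$. Let $\tau_\theta$ be the first time $t$ at which
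$$D_\theta(T(t))\ge(1-2\varepsilon)L\qquad\text{or}\qquad R_\theta(T(t))>(r(\theta)+\varepsilon)L.$$
Since all $q_k<\mu^*$, each draw increases $D_\theta+R_\theta$ by at least a positive constant. So $\tau_\theta=O(L)$ uniformly in $\varepsilon$, and $\tau_\theta\le n$.

Let $E_\theta$ be the event that the second inequality holds at $\tau_\theta$. Then $\mathbb P_\theta(E_\theta)=O(1/n)$. Let $\Lambda$ be the log-likelihood ratio of $Q$ to $\theta$ at time $\tau_\theta$. Under $\mathbb P_Q$, the difference $\Lambda-D_\theta(T(\tau_\theta))$ is a stopped martingale with bounded increments, and has variance $O(L)$. Also $D_\theta(T(\tau_\theta))\le(1-2\varepsilon)L+O(1)$. By Chebyshev's inequality,
$$\mathbb P_Q(E_\theta)\le\mathbb P_Q\big(\Lambda>(1-\varepsilon)L\big)+n^{1-\varepsilon}\,\mathbb P_\theta(E_\theta)\longrightarrow0.$$

For large $n$, some trajectory therefore avoids every $E_\theta$. On it, the vectors $T(\tau_\theta)/L$ are totally ordered and bounded. They satisfy $D_\theta=1-2\varepsilon+O(1/L)$ and $R_\theta\le r(\theta)+\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$, along convergent subsequences. ∎

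**Lemma 6.2.** *If a horizon policy attains a symmetric profile $r$ on $\Theta^*$, then for every $\theta$,*
$$\max_{k\ne k^*}1/\Delta_k\lesssim r(\theta),\qquad H(\theta)\lesssim r(\theta)\log K.$$

*Proof.* Number the arms $0,\dots,K-1$ by decreasing mean, so that arm 0 is best. Write $r=r(\theta)$.

*First bound.* Obtain $q$ from $\theta$ by lowering the mean of arm 0 to $\mu_1$. Apply Lemma 6.1 to $\theta$ and to the environment with arms 0 and 1 exchanged. The largest vector satisfies $v_0,v_1\ge1/\mathcal K(\mu_1,\mu^*)$. Whichever of the two environments it belongs to, we get $r\ge\Delta_1/\mathcal K(\mu_1,\mu^*)\ge1/(\kappa\Delta_1)$.

*Second bound.* Call $\sqrt{\mu^*}-\sqrt\mu$ the *depth* of a mean $\mu$. It is comparable to $\mu^*-\mu$. By (3),
$$\mathcal K(q,\mu)\lesssim(\sqrt\mu-\sqrt q)^2\qquad\text{for }0<q\le\mu\le\mu^*.\tag{13}$$
Let $x_k$ be the depth of $\mu_k$. Choose $j\ge1$ that minimizes $x_j/j$, and call this minimum $\sigma$. Then $x_k\ge k\sigma$ for all $k$, so $H(\theta)\lesssim(\log K)/\sigma$. It suffices to prove $r\sigma\gtrsim1$.

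Obtain $q$ from $\theta$ by lowering the mean of arm 0 to $\mu_j$. Apply Lemma 6.1 to all permutations of $\theta$, and let $v=w^{\theta'}$ be the largest vector.

List arms as $a_1=0$, $a_2=j$, $a_3=j-1$, and so on. Let $l\ge0$ be the largest integer with $2^{l+1}\le j/2+3$, so that $2^l\le2j$ and $j<2^{l+3}$. Define
$$B_s=\{a_u:2^s\le u<2^{s+1}\}\quad(0\le s\le l),\qquad B=\bigcup_sB_s,\qquad S=\sum_{k\in B}v_k.$$
Under $q$, each arm $a_u\in B$ has depth between $\max(x_j/2,\;x_j-u\sigma)$ and $x_j$.

We first bound $S$ from above. For $k\in B$, put $d_k=\mu^*-q_k\gtrsim x_j$. By (3), either $\Delta_k^{\theta'}\ge d_k/2$ or $\mathcal K(q_k,\mu_k^{\theta'})\ge d_k^2/2$. Since $R_{\theta'}(v)\le r$ and $D_{\theta'}(v)=1$,
$$S\lesssim\frac r{x_j}+\frac1{x_j^2}\lesssim\frac r{j\sigma},$$
where the last step uses the first bound.

Next choose $b_s\in B_s$ with $v_{b_s}\le2^{-s}S$. Note that $b_0=0$. Define a permutation $\theta''$ of $\theta$ as follows: arm $b_s$ gets the mean $\mu_{b_{s+1}}$ for $s<l$, arm $b_l$ gets the mean $\mu^*$, and the other arms are unchanged.

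Then $\theta''$ differs from $q$ only on the arms $b_s$. From $q$ to $\theta''$, the mean of $b_s$ does not decrease, and its depth changes by at most $2^{s+3}\sigma$. By (13),
$$1\le D_{\theta''}(v)\lesssim\sum_{s=0}^l2^{-s}S\,4^s\sigma^2\lesssim Sj\sigma^2\lesssim r\sigma.\qquad∎$$

### 6.7. Proof of Theorem 5.1

**(i)** Put $g=\sqrt{\log K}$. By Theorem 4.1, it suffices to find, for each $q\in[0,1]^K$ and each finite $F\subset\Theta^*$, a vector $w\ne0$ such that
$$R_\theta(w)\lesssim g\,r(\theta)D_\theta(w)\qquad\text{for all }\theta\in F.\tag{14}$$
If some $q_k\ge\mu^*$, take the $k$th unit vector. Indeed, Lemma 6.2 and (3) give $\Delta_k\lesssim r(\theta)\Delta_k^2\lesssim r(\theta)\mathcal K(q_k,\mu_k)$. From now on, assume that $d_k=\mu^*-q_k>0$ for all $k$.

Call arm $k$ *matched* for $\theta$ if $d_k/2\le\Delta_k^\theta\le2d_k$. By Lemma 6.2, a matched arm satisfies $1/d_k\lesssim r(\theta)$. An unmatched arm satisfies $\mathcal K(q_k,\mu_k)\ge\max(\Delta_k,d_k)^2/2$. If it is also suboptimal, Lemma 6.2 then gives $\max(\Delta_k,d_k)\lesssim r(\theta)\mathcal K(q_k,\mu_k)$. Hence, for every $u\in\mathbb R_+^K$,
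$$R_\theta(u)\lesssim\sum_{k\text{ matched}}u_kd_k+r(\theta)D_\theta(u),\tag{15}$$
$$\sum_{k\ne k^*(\theta)}u_kd_k\lesssim\sum_{k\text{ matched}}u_k\Delta_k^\theta+r(\theta)D_\theta(u).\tag{16}$$

Define
$$\Sigma=\sum_k\frac1{d_k}-\max_k\frac1{d_k},\qquad F'=\{\theta\in F:r(\theta)\le\Sigma/g\}.$$
If $F'$ is empty, let $v=0$. Otherwise let $v=w^{\theta'}$ be the largest vector that Lemma 6.1 gives for $F'$, and put $i'=k^*(\theta')$. Then (16) for $\theta'$ and the identity $D_{\theta'}(v)=1$ give
$$\sum_{k\ne i'}v_kd_k\lesssim r(\theta')\le\Sigma/g,\qquad v_{i'}d_{i'}\le\frac1{2d_{i'}}.\tag{17}$$

We take
$$w_k=\frac1{d_k^2}+g\,v_k.$$
Fix $\theta\in F$, and write $r=r(\theta)$. The best arm of $\theta$ alone shows that $D_\theta(w)\ge2$.

The sum of $1/d_k$ over the matched arms is $\lesssim\Sigma+r$, because the one term omitted from $\Sigma$ is $\lesssim r$ if it is matched. In the same way, (17) shows that the sum of $v_kd_k$ over the matched arms is $\lesssim\Sigma/g+r$. By (15),
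$$R_\theta(w)\lesssim\Sigma+g\,r+rD_\theta(w).$$

It remains to show that $\Sigma\lesssim g\,rD_\theta(w)$. If $\theta\notin F'$, then $\Sigma<g\,r$, which is enough. If $\theta\in F'$, then $D_\theta(w)\ge gD_\theta(v)\ge g$. Applying (16) with $u_k=1/d_k^2$, and then Lemma 6.2, we get
$$\Sigma\le\sum_{k\ne k^*(\theta)}\frac1{d_k}\lesssim H(\theta)+rD_\theta(w)\lesssim g^2r+rD_\theta(w)\lesssim g\,rD_\theta(w).$$
This proves (14).

**(ii)** Let $h=\lfloor\log_2K\rfloor$, and put $\delta_j=\mu^*2^{-j}$ for $1\le j\le h$. Put $N_1=K-2^{h-1}$, and $N_j=2^{h-j}$ for $j\ge2$. Then $\sum_jN_j=K-1$ and $N_j/\delta_j\asymp K$.

Let $\Theta_0\subset\Theta^*$ consist of the environments that have $N_j$ arms of gap $\delta_j$ for each $j$. This set is invariant under permutations, and $H\asymp K\log K$ on it.

*Step 1: on $\Theta_0$, a constant profile of order $K$ satisfies (A).* Given $q\in[0,1]^K$, let $\hat d_k$ be a point of $\{0,\delta_1,\dots,\delta_h\}$ nearest to $\mu^*-q_k$. Distinct points of this set differ by at least half of the larger one. So if $\theta\in\Theta_0$ and $\Delta_k\ne\hat d_k$, then (3) gives
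$$\mathcal K(q_k,\mu_k)\ge\max(\Delta_k,\hat d_k)^2/8,\qquad\text{and hence}\qquad\Delta_k\lesssim K\,\mathcal K(q_k,\mu_k).\tag{18}$$

If some $\hat d_k=0$, take for $w$ the $k$th unit vector. Otherwise, by the pigeonhole principle, there are $j$ and a set $B$ of $N_j+1$ arms with $\hat d_k=\delta_j$. Take for $w$ the indicator of $B$.

In every $\theta\in\Theta_0$, some arm of $B$ has a gap other than $\delta_j$, so $D_\theta(w)\ge\delta_j^2/8$. The arms of $B$ with gap $\delta_j$ contribute at most $N_j\delta_j\lesssim K\delta_j^2$ to $R_\theta(w)$. The others are covered by (18). Thus $R_\theta(w)\lesssim KD_\theta(w)$.

By Theorem 4.1, there are a policy $\pi_0$ and a constant $C_0$, depending only on $\mu^*$, such that $\mathbb P_\theta(R_\infty>C_0K\log n)=O(1/n)$ on $\Theta_0$.

*Step 2: a horizon policy for $\Theta^*$.* For large $n$, put
$$L=\log n,\qquad b=C_0KL,\qquad t_*=\lfloor2b/\delta_h\rfloor+1,\qquad z=\sqrt{t_*L}.$$
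Then $t_*\lesssim K^2L$ and $z\lesssim KL$. The *shortfall* of a sequence of rewards is the sum of the differences $\mu^*-x$ over its terms $x$. The policy has two phases.

1. Run $\pi_0$ for $t_*$ rounds. Stop earlier if the total shortfall exceeds $b+z$.
2. Go through the arms, beginning with the one drawn most often so far. Draw the current arm until the shortfall of its $s$ new rewards exceeds $\sqrt{sL}$, then move to the next. If all arms are rejected, play arbitrarily.

In phase 1, the shortfall minus the regret is a martingale whose increments have conditional range 1. By the maximal Hoeffding–Azuma inequality, it stays in $[-z,z]$ with probability at least $1-2n^{-2}$. On that event, the regret of phase 1 is at most $b+2z+1\lesssim KL$, in every environment.

On $\Theta_0$, with probability $1-O(1/n)$, the regret of $\pi_0$ also stays at most $b$. Then phase 1 is not stopped early, and it contains at most $b/\delta_h<t_*/2$ suboptimal draws. Phase 2 therefore begins with the best arm.

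In phase 2, by Hoeffding's inequality, with probability at least $1-2K/n$ the centred sum of the first $s$ new rewards of each arm is at most $\sqrt{sL}$ in absolute value for all $s\le n$. Then the best arm is never rejected, and a suboptimal arm $k$ is drawn at most $4L/\Delta_k^2+1$ times. The regret of phase 2 is at most $4H(\theta)L+K$. It is zero if the best arm comes first.

Since $H\ge K/2$ on $\Theta^*$, this policy attains the symmetric profile
$$r=C_1K\ \text{ on }\Theta_0,\qquad r=C_1H\ \text{ on }\Theta^*\setminus\Theta_0,$$
where $C_1$ depends only on $\mu^*$.

*Step 3: anytime policies.* Suppose that an anytime policy attains $Gr$. Since $Gr\le2GC_1H$ everywhere, Proposition 4.3 at a point of $\Theta_0$ gives
$$GC_1K\gtrsim\frac{K\log K}{G}.$$
Hence $G\gtrsim\sqrt{\log K}$. ∎

### 6.8. Proof of Proposition 5.2

Let $\mu$ be the common suboptimal mean, and let $\Delta=\mu^*-\mu$. The weights in (5) all equal $1/(K-1)$. Let $q$ be the corresponding minimizer, and put $a=\mathcal K(q,\mu^*)$ and $b=\mathcal K(q,\mu)$. Then
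$$\Delta/r^*(\theta)=b+\frac a{K-1}.$$

Apply Lemma 6.1 to $Q=(q,\dots,q)$ and to the permutations $\theta^1,\dots,\theta^K$ of $\theta$, where $\theta^i$ has best arm $i$. Here
$$D_{\theta^i}(w)=b\sum_kw_k+(a-b)w_i.$$
We claim that for some $i$, the vector $w=w^{\theta^i}$ satisfies $w_i=\min_kw_k$.

- If $a>b$, take the largest vector. It satisfies $D_{\theta^k}(w)\ge1=D_{\theta^i}(w)$ for all $k$.
- If $a<b$, take the smallest vector. It satisfies $D_{\theta^k}(w)\le1=D_{\theta^i}(w)$ for all $k$.
- If $a=b$, the vectors are ordered and have equal sums, so they coincide. Choose for $i$ a smallest coordinate.

For this $i$, put $S=\sum_{k\ne i}w_k$. Then $w_i\le S/(K-1)$, and
$$1=bS+aw_i\le\frac{S\Delta}{r^*(\theta)}=\frac{R_{\theta^i}(w)}{r^*(\theta)}\le\frac{r(\theta)}{r^*(\theta)}.\qquad∎$$
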